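# Sharp Bounds on the Uniform Error of the Compressed KNN Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressed *k-nearest neighbor* (KNN) estimator runs KNN on $d$ random projections of the covariates. Zhang and Li (2023) proved a near-optimal error bound for data of intrinsic dimension $m$, provided that $d$ exceeds the squared entropy integral of the normalized differences of the support. Under their homogeneity assumption, this quantity can be of the order of the ambient dimension. We remove the condition and bound the error at all queries simultaneously, for every $d>2m$. We also determine the best possible uniform rate. For $\alpha$-Hölder regression with a fixed number $d>2m$ of data-independent linear measurements, it is

$$n^{-\alpha/(2\alpha+m_d)},\qquad m_d=m+\frac{m^2}{d-2m},$$

with no logarithmic factor. Uniform consistency is impossible for $d\le 2m$. The uncompressed rate $(\log n/n)^{\alpha/(2\alpha+m)}$ is attainable if and only if $d\gtrsim\log n$, and ordinary compressed KNN attains it when $d\asymp\log n$.

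## 1 Introduction

Random projections reduce the storage and search costs of KNN. The projection matrix is drawn once and then serves every query, including queries chosen in response to earlier predictions. A guarantee should therefore hold at all points of the support at once. This paper determines how many projections such a guarantee needs, and how much accuracy is lost with fewer.

### 1.1 Random Projections

A random matrix with logarithmically many rows nearly preserves the distances in a finite set (Johnson and Lindenstrauss, 1984). For an infinite set $\mathcal X$, let $T$ be its set of normalized differences. Put $\mathcal I(T)=\int_0^1\sqrt{\mathcal H(s,T)}\,ds$, where $\mathcal H$ is the metric entropy. Then of order $\mathcal I^2(T)$ rows suffice (Klartag and Mendelson, 2005).

If only the dimension of $\mathcal X$ is controlled, a typical linear map into sufficiently many dimensions still has a Hölder inverse on $\mathcal X$ (Hunt and Kaloshin, 1999; Rossi and Shmerkin, 2019). For Assouad dimension $m$, Olson and Robinson (2010) obtain every Hölder exponent below $(d-2m)/(d-m)$. This number equals $m/m_d$, so the geometric exponent in our upper bounds originates in their work.

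### 1.2 KNN: Literature Review

Kpotufe (2011) showed that KNN regression adapts to the dimension of a homogeneous measure, with bounds that are uniform in the query. Jiang (2019) gave uniform bounds on manifolds. The benchmark for uniform error is the rate $(\log n/n)^{\alpha/(2\alpha+m)}$ of Stone (1982).

### 1.3 KNN+Random Projections

Kabán (2015) and Li and Li (2019) studied $k=1$. Reeve and Brown (2017) obtained optimal classification rates on manifolds of positive reach. Our starting point is Theorem 2 of Zhang and Li (2023). For $d\gtrsim\delta^{-2}(\mathcal I^2(T)+\log(2/\varepsilon))$, it bounds the squared error at a query $x$ by a multiple of

$$(1-\delta)^{-2\alpha}d_{\rm crit}^{2\alpha}\Big(\frac{k}{n\mu(\mathbb B(x,d_{\rm crit}))}\Big)^{2\alpha/m}+\sigma^2\|\omega\|^2\log n .\tag{1}$$

Here $\omega$ is the weight vector, and $d_{\rm crit}$ is the scale below which the covariate law $\mu$ is homogeneous.

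These analyses rely on near-isometry over the whole support. For a single query, much less is needed. Indyk and Naor (2007) preserve its nearest neighbor with a number of rows governed by the doubling dimension. Barański, Gutman and Śpiewak (2023) prove related pointwise embedding theorems.

### 1.4 Summary of Our Contributions

- We **remove the entropy condition** and bound the error uniformly over all queries, with no dependence on the ambient dimension (Theorem 1).
- We prove a **lower bound for every estimator and every data-independent linear compression**, with constants independent of $d$ (Theorem 2). It shows that $d\asymp\log n$ is the threshold for keeping the uncompressed rate.
- We show that a local choice of $k$ **matches the lower bound up to a constant** for every fixed $d>2m$ (Theorem 3).

## 2 Problem Setting

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(x,s)$ is a closed ball. A set is $s$-separated if its pairwise distances exceed $s$. Constants $c,C$ may change from line to line. The symbols $\lesssim,\gtrsim,\asymp$ hide constants whose dependence is stated in context.

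We observe i.i.d. copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)\in\mathbb R^p\times\mathbb R$. The law of $X$ is $\mu$, its support is $\mathcal X$, and $f(x)=\mathbb E[Y\mid X=x]$. The estimator has two stages.

- **Stage I.** Independently of the data, draw $A\in\mathbb R^{d\times p}$ with i.i.d. $\mathsf N(0,1/d)$ entries. Keep the pairs $(AX_i,Y_i)$.
- **Stage II.** For a query $x$, order the samples by $\|AX_i-Ax\|$, breaking ties by index. The first $k$ are the *compressed neighbors* of $x$. For a fixed probability vector $\omega\in\mathbb R^k$, output $f_{n,k}(x)=\sum_{i=1}^k\omega_iY_{(i)}$.

**Assumption 1.** The noise $\xi=Y-f(X)$ satisfies $\mathbb E[e^{s\xi}\mid X]\le e^{\sigma^2s^2/2}$ for all real $s$.

**Assumption 2.** The measure $\mu$ has compact support and no atoms. For some $m>0$ and $\Gamma\ge1$,

$$\mu(\mathbb B(x,R))\le\Gamma(R/s)^m\mu(\mathbb B(x,s)),\qquad x\in\mathcal X,\quad 0<s\le R.$$

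On a compact support, the two-sided homogeneity assumption of Zhang and Li implies Assumption 2. In their notation, one can take $\Gamma=C_{\rm UB}/\inf_{x\in\mathcal X}\mu(\mathbb B(x,d_{\rm crit}/2))$.

For $x\in\mathcal X$ and $s\le R$, every $s$-separated set $F\subset\mathcal X\cap\mathbb B(x,R)$ satisfies

$$|F|\le\Gamma(5R/s)^m.\tag{2}$$

Indeed, the balls $\mathbb B(y,s/2)$, $y\in F$, are disjoint subsets of $\mathbb B(x,3R/2)$, and this last ball lies in each $\mathbb B(y,5R/2)$.

Standard probabilistic facts are collected in Appendix C.

## 3 Properties of Perturbed Distances

### 3.1 Technical challenge

Without near-isometry, a distant sample may become a compressed neighbor. Whether this happens depends on how much $A$ stretches the vicinity of the query, and on how close it brings distant points. These two quantities are dependent. Bounding each by its worst value over $\mathcal X$ would cost a logarithmic factor, so we compare them at the same location.

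For $x\in\mathcal X$ and $0<r\le t$, define the *stretch* and the *gap*

$$H_r(x)=1+\sup_{y\in\mathcal X}\frac{r\|A(y-x)\|}{\max(r,\|y-x\|)^2},\qquad G_t(x)=\inf_{y\in\mathcal X,\ \|y-x\|\ge t}\|A(y-x)\|,$$

with $\inf\emptyset=\infty$. By definition, for $v\ge1$,

$$y\in\mathcal X\cap\mathbb B(x,vr)\quad\Longrightarrow\quad\|A(y-x)\|\le v^2rH_r(x).\tag{3}$$

### 3.2 Main results

The first lemma uses the summation over annuli found in Indyk and Naor (2007), together with a decoupling step. The eighth power is needed only for Theorem 3.

**Lemma 1.** *Let Assumption 2 hold and let $d\ge2m$. There is an absolute constant $C_0\ge1$ such that, for $x\in\mathcal X$, $0<r\le t$ and $v\ge1$,*

$$\mathbb P\big(G_t(x)\le vrH_r(x)^8\big)\le\Gamma^2(C_0v)^d(r/t)^{d-m}.$$

*Proof.* All constants in this proof are absolute.

**Step 1: moments of the stretch.** Write $w(S)=\mathbb E\sup_{z\in S}|\langle g,z\rangle|$, where $g$ is standard Gaussian. By (2) and Fact 1,

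$$w\big((\mathcal X\cap\mathbb B(x,R))-x\big)\le CR\sqrt{m+\log\Gamma}.$$

The set $S_x=\{r(y-x)/\max(r,\|y-x\|)^2:y\in\mathcal X\}$ lies in the unit ball. Splitting at the radii $2^jr$ gives

$$w(S_x)\le\sum_{j\ge0}\frac{4^{1-j}}{r}\,C2^jr\sqrt{m+\log\Gamma}\le C\sqrt{m+\log\Gamma}.$$

Fix $y\in\mathcal X$ and let $H=\max(H_r(x),H_r(y))=1+\sup_{z\in S_x\cup S_y}\|Az\|$. Since $d\ge2m$, Fact 2 gives

$$\mathbb P\Big(H>C\big(1+\sqrt{(\log\Gamma)/d}\,\big)+s\Big)\le e^{-ds^2/2}.\tag{4}$$

Integrating this tail and using $8\sqrt{d\log\Gamma}\le16d+\log\Gamma$, we obtain

$$\mathbb E(1+H)^{8d}\le C^d\exp\big(8\sqrt{d\log\Gamma}\big)\le C^d\,\Gamma .$$

**Step 2: decoupling.** Let $\theta$ be a unit vector and let $A_0=A(I-\theta\theta^\top)$. This matrix is independent of $A\theta$. Let $H_0$ be the value of $H$ with $A_0$ in place of $A$. Then $H\le H_0+\|A\theta\|$. Since $A_0=\mathbb E[A\mid A_0]$, Jensen's inequality gives $\mathbb E(1+H_0)^{8d}\le\mathbb E(1+H)^{8d}$.

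Suppose $\|A\theta\|\le\eta H^8$, where $\eta>0$. Then either $\eta H^8>1$, or $\|A\theta\|\le1$ and hence $\|A\theta\|\le\eta(1+H_0)^8$. Markov's inequality and the small-ball bound in Fact 2 yield

$$\mathbb P(\|A\theta\|\le\eta H^8)\le\eta^d\,\mathbb EH^{8d}+(2\eta)^d\,\mathbb E(1+H_0)^{8d}\le\Gamma(C\eta)^d.\tag{5}$$

**Step 3: summation.** Let $F$ be a maximal $r$-separated subset of $\{y\in\mathcal X:\|y-x\|\ge t\}$. On the event in the lemma, (3) gives a point $y\in F$ with

$$\|A(y-x)\|\le2vr\max(H_r(x),H_r(y))^8.$$

Apply (5) to each $y\in F$, and use (2) to count the points with $2^jt\le\|y-x\|<2^{j+1}t$. The probability is at most

$$\sum_{j\ge0}\Gamma\Big(\frac{10\cdot2^jt}{r}\Big)^m\,\Gamma\Big(\frac{2Cvr}{2^jt}\Big)^d.$$

Since $d-m\ge d/2\ge1/2$, this sum has the stated bound. ∎

For $k\le n/2$, define the population neighbor radius

$$r_k(x)=\min\{s:\mu(\mathbb B(x,s))\ge2k/n\}.$$

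It is positive and 1-Lipschitz. For a deterministic nonempty query set $Q\subset\mathcal X$ and $\varepsilon\in(0,1)$, put

$$N=\min(|Q|,n/k),\qquad\Lambda=144C_0^2\,(\Gamma^3N/\varepsilon)^{1/(d-m)}.$$

**Lemma 2.** *Let Assumption 2 hold, let $d\ge2m$, and let $4\log(2\Gamma8^mN/\varepsilon)\le k\le n/2$. With probability at least $1-2\varepsilon$:*

1. *all compressed neighbors of every $x\in Q$ lie in $\mathbb B(x,\Lambda r_k(x))$;*
2. *$Q$ splits into at most $\Gamma8^mN$ parts, and the queries in one part have at most $4\Gamma\Lambda^mk$ compressed neighbors in total.*

*Proof.* Choose a maximal set $F\subset Q$ in which distinct points satisfy $\|a-b\|>\frac14\max(r_k(a),r_k(b))$. The balls $\mathbb B(a,r_k(a)/8)$ are disjoint, and each has mass at least $2k/(n\Gamma8^m)$. Hence $|F|\le\Gamma8^mN$. By maximality and the Lipschitz property, each $x\in Q$ can be assigned to some $a\in F$ with

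$$\|x-a\|\le r_k(a)/3,\qquad r_k(a)\le4r_k(x)/3 .$$

Let $\lambda=\Lambda/2$. For $a\in F$, write $r=r_k(a)$ and $H=H_r(a)$. By Lemma 1, we have $G_{\lambda r}(a)>3rH$ for all $a\in F$, except with probability

$$\Gamma^38^mN(3C_0)^d\lambda^{-(d-m)}\le\varepsilon.$$

The ball $\mathbb B(a,r)$ has mass at least $2k/n$. Assumption 2 with $s\uparrow r$ shows that $\mathbb B(a,\lambda r)$ has mass at most $2\Gamma\lambda^mk/n$. By Fact 4, the first ball contains at least $k$ samples and the second at most $4\Gamma\lambda^mk$. These counts hold for all $a\in F$, except with probability $2|F|e^{-k/4}\le\varepsilon$.

Let $x$ be assigned to $a$. By (3), $Ax$ and at least $k$ projected samples lie within $rH$ of $Aa$. Every compressed neighbor of $x$ therefore projects within $3rH$ of $Aa$. The gap bound places it in $\mathbb B(a,\lambda r)\subset\mathbb B(x,\Lambda r_k(x))$. Both claims follow. ∎

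## 4 Analysis of Function Regression

**Assumption 3.** For some $\alpha\in(0,1]$, we have $|f(x)-f(y)|\le L\|x-y\|^\alpha$ on $\mathcal X$.

**Theorem 1.** *Adopt the setting of Lemma 2 and Assumptions 1 and 3. With probability at least $1-3\varepsilon$, simultaneously for all $x\in Q$,*

$$|f_{n,k}(x)-f(x)|\le L\big(\Lambda r_k(x)\big)^\alpha+\sigma\|\omega\|\sqrt V .$$

*For arbitrary weights one can take $V=2\log\big(2\min(|Q|,n^{2d})/\varepsilon\big)$. For equal weights one can take $V=C(d+\log(N/\varepsilon))$, where $C$ depends only on $m$ and $\Gamma$.*

The proofs of the theorems in this section are in Appendices A and B.

**Remark 1.** The factor $\Lambda$ is bounded by an absolute constant once

$$d\ge2m+\log(\Gamma^3N/\varepsilon).$$

Under the assumption of Zhang and Li, and for small $k/n$, the quantity $r_k(x)^{2\alpha}$ is at most a multiple of the first term of (1). Taking $Q=\{x\}$ thus recovers (1), up to constants, without $\mathcal I(T)$. That special case is close to Indyk and Naor (2007). Our main interest is $Q=\mathcal X$, where $\log(n/k)$ takes the place of $\mathcal I^2(T)$.

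### 4.1 Results free from probability measure

Let $\mathcal P=\mathcal P_p(m,\alpha,\gamma)$ be the class of laws that satisfy Assumptions 1 and 3 with $\sigma=L=1$, and

$$\gamma^{-1}s^m\le\mu(\mathbb B(x,s))\le\gamma s^m,\qquad x\in\mathcal X,\quad0<s\le1.\tag{6}$$

These laws satisfy the homogeneity assumption of Zhang and Li. They also satisfy Assumption 2 with $\Gamma=\gamma^2$. For integers $d>2m$, put

$$m_d=\frac{m(d-m)}{d-2m}=m+\frac{m^2}{d-2m}.$$

Because $d$ is an integer, both $m_d$ and $d/(d-2m)$ are bounded in terms of $m$ alone.

**Corollary 1.** *Fix $c_*>0$ and let $2m<d\le c_*\log n$. Use equal weights and $k=\lceil n(\log n/n)^{m_d/(2\alpha+m_d)}\rceil$. For $n\ge n_0$ and every law in $\mathcal P$, with probability at least $1-3\varepsilon$,*

$$\sup_{x\in\mathcal X}|f_{n,k}(x)-f(x)|\le C\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+m_d)}.$$

*Here $C$ and $n_0$ depend only on $m,\alpha,\gamma,\varepsilon,c_*$. When $d\asymp\log n$, the bound has order $(\log n/n)^{\alpha/(2\alpha+m)}$.*

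*Proof.* By (6), $r_k(x)\le(2\gamma k/n)^{1/m}$. Also $1/m-1/(d-m)=1/m_d$. Theorem 1 therefore bounds the error by a multiple of $(k/n)^{\alpha/m_d}+\sqrt{(\log n)/k}$. For the last claim, use $m_d-m=O(1/\log n)$. ∎

### 4.2 Lower bound for all linear compressions

A *compressed procedure* first draws a matrix $A\in\mathbb R^{d\times p}$, independently of the data. Its law is arbitrary, but may not depend on the unknown member of $\mathcal P$. From $A$ and $(AX_i,Y_i)_{i\le n}$, the procedure builds a function $\widehat g:\mathbb R^d\to\mathbb R$. Its uniform error is

$$\mathrm{Err}=\sup_{x\in\mathcal X}|\widehat g(Ax)-f(x)|.$$

**Theorem 2.** *There are $\gamma_0,c,n_0>0$, depending only on $m$ and $\alpha$, with the following property. Let $\gamma\ge\gamma_0$, $n\ge n_0$, $d\ge1$ and $p>\max(d,\lceil2m\rceil)$. Every compressed procedure satisfies*

$$\sup_{P\in\mathcal P}\mathbb P(\mathrm{Err}\ge c\,\psi_{n,d})\ge\frac34,\qquad
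\psi_{n,d}=\begin{cases}1,&d\le2m,\\[4pt] \Big(\dfrac{\min(d,\log n)}{n}\Big)^{\alpha/(2\alpha+m_d)},&d>2m.\end{cases}$$

**Remark 2.** The theorem applies even when a single dimension is discarded. For $m=\alpha=1$, compression from $\mathbb R^4$ to $\mathbb R^3$ forces a uniform error of order $n^{-1/4}$. The uncompressed rate is $(\log n/n)^{1/3}$.

### 4.3 Refined results with a local choice of k

For fixed $d$, Corollary 1 and Theorem 2 differ by a power of $\log n$. The lower bound turns out to be the correct one. Severe collisions occur at few locations, so a small $k$ is needed only there, and the union bound over those locations is cheap.

To find these locations from the responses, we use the largest $k$ that passes a test, in the spirit of Lepski (1990). Our test compares estimates at nearby points for the same $k$.

Given constants $\eta\in(0,1)$, $K\ge1$ and an integer $q\ge8$, put

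$$t=n^{-1/(2\alpha+m_d)},\quad r=\eta t^{m_d/m},\quad\Delta=Kt^\alpha,\quad v_j=8^{2^j},\quad k_j=\Big\lceil\frac{n(v_jr)^m}{2\gamma}\Big\rceil .$$

Let $J$ be the least positive integer with $v_J\ge(\log n)^{1+1/m}$. Let $\mathbb G=(r/\sqrt d)\mathbb Z^d$, and let $[z]$ be a point of $\mathbb G$ nearest to $z$. Write $g_j(z)$ for the average response of the $k_j$ projected samples nearest to $z$.

Call level $j$ *flat at $z$* if the values of $g_j$ on

$$W_j(z)=\mathbb G\cap\mathbb B(z,v_j^qr)$$

differ by at most $4\Delta$. Let $j(z)$ be the largest flat level in $\{1,\dots,J\}$, or $0$ if there is none. Output $\widehat g(z)=g_{j(z)}([z])$.

**Theorem 3.** *Fix $d>2m$ and $\varepsilon\in(0,1)$, and let $A$ be Gaussian as in Stage I. There are $\eta,q,K,n_0$, depending only on $m,\alpha,\gamma,d,\varepsilon$, such that for $n\ge n_0$, every $p$ and every law in $\mathcal P$,*

$$\mathbb P\big(\mathrm{Err}\le7K\,n^{-\alpha/(2\alpha+m_d)}\big)\ge1-\varepsilon .$$

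Let $\mathcal R(n,d)$ be the infimum of all $s$ for which some compressed procedure has $\mathbb P(\mathrm{Err}\le s)\ge1/2$ throughout $\mathcal P$.

**Corollary 2.** *Let $\gamma\ge\gamma_0$ and $p>\max(d,\lceil2m\rceil)$, where $p$ may vary with $n$.*

1. *If $d\le2m$, then $\mathcal R(n,d)\gtrsim1$.*
2. *For fixed $d>2m$, we have $\mathcal R(n,d)\asymp n^{-\alpha/(2\alpha+m_d)}$.*
3. *We have $\mathcal R(n,d_n)=O\big((\log n/n)^{\alpha/(2\alpha+m)}\big)$ if and only if $\liminf d_n/\log n>0$.*

*Proof.* The first two claims follow from Theorems 2 and 3. For sufficiency in the third, apply Corollary 1 with $\min(d_n,\lceil\log n\rceil)$ Gaussian rows, and set the other rows to zero.

For necessity, suppose $u=(\log n)/d_n\to\infty$ along a subsequence. By the first claim we may assume $d_n>2m$. The exponents $\alpha/(2\alpha+m)$ and $\alpha/(2\alpha+m_{d_n})$ differ by at least $c/d_n$. So the ratio of $\psi_{n,d_n}$ to the uncompressed rate is at least $u^{-1/2}(n/\log n)^{c/d_n}\ge u^{-1/2}e^{cu/2}$, which diverges. ∎

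## 5 Analysis of Supervised Classification

For $Y\in\{\pm1\}$, Assumption 1 holds with $\sigma=1$. We classify by the sign of the regression estimate.

**Corollary 3.** *Let $e_n$ be the error bound in Corollary 1 or Theorem 3. On the corresponding event, the classifier agrees with the Bayes rule at every $x\in\mathcal X$ with $|f(x)|>e_n$. Its excess risk is at most $C_\beta e_n^{1+\beta}$ under every test covariate law $\nu$ on $\mathcal X$ that satisfies $\nu(0<|f|\le s)\le C_\beta s^\beta$ for all $s>0$. The law $\nu$ may depend on $A$ and on the sample.*

*Proof.* The signs can differ only where $|f|\le e_n$. The excess risk is the $\nu$-integral of $|f|$ over the set where they differ. ∎

We do not claim that this classification rate is optimal.

### 5.1 Comparison with previous results

**Table 1:** Comparison with prior work. Dependence on confidence and regularity constants is omitted.

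| Work | Geometry | Number of rows | Conclusion |
|---|---|---|---|
| Indyk and Naor (2007) | doubling set | order of the doubling dimension | approximate neighbor of one query |
| Olson and Robinson (2010) | homogeneous set | fixed $d>2m$ | inverse with any Hölder exponent below $m/m_d$ |
| Reeve and Brown (2017) | manifold | depends on dimension and reach | optimal classification rate |
| Zhang and Li (2023) | homogeneous measure | $d\gtrsim\mathcal I^2(T)$ | bound (1) |
| This paper | regular measure (6) | fixed $d>2m$, or $d\gtrsim\log n$ | minimax uniform rate, up to constants |

On a manifold with controlled reach and volume, $\mathcal I(T)$ is bounded and a constant number of rows suffices. Homogeneity alone gives no such control. Appendix B.4 exhibits laws in $\mathcal P$ with $\mathcal I^2(T)\gtrsim p$. For these laws, the condition behind (1) asks for order $p$ rows, whereas Corollary 1 uses order $\log n$.

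Combining the theorem of Olson and Robinson with a standard KNN analysis would give the power of $n$ in Corollary 1, with an arbitrarily small loss, for a fixed support and fixed $d$. To our knowledge, the statistical lower bound, the exact rate for fixed $d$, and the threshold $d\asymp\log n$ are new.

## 6 Conclusions

Compressed KNN needs no entropy condition on the normalized differences. For uniform accuracy, compression to $d$ coordinates raises the effective dimension from $m$ to $m_d$, and no compressed procedure avoids this loss.

Some questions remain. When $d\to\infty$ and $d=o(\log n)$, our bounds differ by the factor $((\log n)/d)^{\alpha/(2\alpha+m_d)}$. Our tuning uses the parameters of the class. Theorem 2 does not cover matrices learned from uncompressed data.

## A Proof of Function Regression

### A.1 Proof of Theorem 1

Condition on $A$ and $X_1,\dots,X_n$ in the event of Lemma 2. The bias at $x$ is at most $L(\Lambda r_k(x))^\alpha$. The noises $\xi_i$ remain independent and sub-Gaussian.

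**Arbitrary weights.** The ordering of the samples is determined by the signs, in $\{-,0,+\}$, of $M=\binom n2$ affine functions of $Ax\in\mathbb R^d$. There are at most $\sum_{i\le d}2^i\binom Mi\le(2M+1)^d\le n^{2d}$ sign patterns. For each ordering, the weighted noise exceeds $\sigma\|\omega\|\sqrt V$ in absolute value with probability at most $2e^{-V/2}$. A union bound proves the first claim.

**Equal weights.** A neighbor set consists of the indices in an open ball, together with an initial segment of the indices on its boundary. It is therefore a fixed Boolean combination of an open ball, a closed ball and an initial segment of indices. These three classes each have VC dimension at most $d+1$, so the neighbor sets have VC dimension $O(d)$.

Fix one part of $Q$ from Lemma 2. Its neighbor sets $S$ are $k$-subsets of a set of at most $\bar n=4\Gamma\Lambda^mk$ indices. Their indicator vectors, together with $0$, have diameter at most $\sqrt{2k}$. By Fact 3, their entropy integral is at most

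$$C\int_0^{\sqrt{2k}}\sqrt{d\log(2\sqrt{\bar n}/s)}\,ds\le C\sqrt{kd\log(\bar n/k)}.$$

Fact 1 and a union bound over the parts give, with probability at least $1-\varepsilon$,

$$\sup_S\Big|\frac1k\sum_{i\in S}\xi_i\Big|\le C\sigma\sqrt{\frac{d\log(4\Gamma\Lambda^m)+\log(2\Gamma8^mN/\varepsilon)}{k}} .$$

Finally, $d\log\Lambda\le Cd+2\log(\Gamma^3N/\varepsilon)$. This proves the second claim. ∎

### A.2 Proof of Theorem 3

Constants here may depend on $m,\alpha,\gamma,d$. Choose $q\ge8$ so that

$$\gamma^{-2}(v^{q/8}-1)^m>v^{3(d+1)}\qquad\text{for all }v\ge8.\tag{7}$$

We then choose $\eta$, $K$ and $n_0$, in this order. The definitions give

$$r^{-m}(r/t)^{d-m}=\eta^{d-2m},\qquad nr^m=\eta^mt^{-2\alpha},\qquad k_j\Delta^2\ge\frac{\eta^mK^2v_j^m}{2\gamma}.\tag{8}$$

The number $v_J$ is at most a power of $\log n$, while $t/r$ grows as a power of $n$. We may therefore assume $v_J^qr\le t\le1$.

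Let $F$ be a maximal $r$-separated subset of $\mathcal X$. Then $|F|\le\gamma(2/r)^m$. Abbreviate $H=H_r$ and $G=G_t$, and let

$$F(v)=\{a\in F:G(a)\le vrH(a)^8\}.$$

**Geometric events.** Lemma 1 and (8) give $\mathbb E|F(v)|\le C\eta^{d-2m}v^d$ for $v\ge1$. Apply Markov's inequality and sum over powers of two. For small $\eta$, the following holds with probability at least $1-\varepsilon/3$.

**(E1)** The set $F(v_0^3)$ is empty, and $|F(v)|\le v^{d+1}$ for all $v\in\{1,2,4,\dots\}$.

By (4), Fact 4 and (8), the next event has probability at least $1-\varepsilon/3$ for large $n$.

**(E2)** For all $a\in F$ and $0\le j\le J$, we have $H(a)\le v_J$, and $\mathbb B(a,v_jr)$ contains at least $k_j$ samples.

Call every $a\in F$ *$J$-active*. For $j<J$, call $a$ *$j$-active* if

$$G(a)\le v_{j+1}^{q+1}r=v_j^{2q+2}r.$$

For $j<J$, (E1) shows that there are at most $v_j^{(2q+2)(d+1)}$ such points, and that each has $H(a)^8\le v_j^{2q+2}$. Together with (E2), this gives

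$$H(a)\le v_j^{q/2}\qquad\text{whenever $a$ is $j$-active.}\tag{9}$$

**Noise event.** Condition on $A$ and the covariates, in (E1) and (E2). Consider the following event.

**(E3)** For every $j$, the noise part of $g_j$ is at most $\Delta$ in absolute value on $\mathbb G\cap\mathbb B(Aa,2v_j^qr)$, for every $j$-active $a$.

For $j<J$, this involves at most $v_j^C$ grid points. For $j=J$, it involves at most $n^C$. By (8) and $v_J^m\ge\log n$, the failure probability is at most

$$2\sum_{j\ge0}v_j^C\exp\Big(-\frac{\eta^mK^2v_j^m}{4\gamma}\Big)+2n^C\exp\Big(-\frac{\eta^mK^2\log n}{4\gamma}\Big).$$

This is at most $\varepsilon/3$ for large $K$.

Now assume all three events. Fix $x\in\mathcal X$, put $z=Ax$, and choose $a\in F$ within $r$ of $x$. If $a$ is $j$-active, then (3) and (9) give $W_j(z)\subset\mathbb B(Aa,2v_j^qr)$. Thus (E3) applies on $W_j(z)$.

**Step 1: $a$ is $j(z)$-active.** Suppose that $j\ge1$ and that $a$ is $j$-active but not $(j-1)$-active. By (E2), (3) and (9), at least $k_j$ samples project within $v_j^qr$ of $Aa$. Hence, for $z'\in W_j(z)$, the $k_j$ neighbors of $z'$ project within $5v_j^qr$ of $Aa$.

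Since $5v_j^qr<v_j^{q+1}r<G(a)$, these neighbors lie within $t$ of $a$. Therefore $|g_j(z')-f(a)|\le2\Delta$ on $W_j(z)$, and level $j$ is flat. No level above $j(z)$ is flat, so downward induction from $J$ proves the claim.

**Step 2: the case $j=j(z)\ge1$.** The balls of radius $r$ centered in $F$ cover $\mathcal X$. By (6), the ball $\mathbb B(a,v_j^{q/8}r)$ therefore contains at least $\gamma^{-2}(v_j^{q/8}-1)^m$ points of $F$. By (7) and (E1), one of them, say $a'$, is outside $F(v_j^3)$.

Put $z'=[Aa']$. By (3) and (9),

$$\|z'-z\|\le r+v_j^{q/4}rH(a)+rH(a)\le3v_j^{3q/4}r\le v_j^qr,$$

so $z'\in W_j(z)$. By (E2) and (3), the neighbors of $z'$ project within

$$2r+v_j^2rH(a')\le v_j^3rH(a')^8<G(a')$$

of $Aa'$. They therefore lie within $t$ of $a'$. Also $\|a'-x\|\le t$, so $|g_j(z')-f(x)|\le3\Delta$. Flatness now gives $|\widehat g(z)-f(x)|\le7\Delta$.

**Step 3: the case $j(z)=0$.** We have $\|[z]-Aa\|\le2rH(a)$. By (E2), (3) and (E1), the neighbors of $[z]$ project within

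$$(4+v_0^2)rH(a)\le v_0^3rH(a)^8<G(a)$$

of $Aa$. They lie within $t$ of $a$. Since $a$ is $0$-active, (E3) gives $|\widehat g(z)-f(x)|\le3\Delta$. ∎

## B Proof of the Lower Bound

We construct a prior on $\mathcal P$ that does not depend on $A$. We show that, for every fixed $A$, the error is large with probability at least $3/4$ under this prior. Averaging over $A$ then proves Theorem 2. Constants depend only on $m$ and $\alpha$, and never on $d$.

### B.1 A random regular measure

**Digit sets.** Let $h=\lceil2m\rceil$. Consider the digit positions

$$(j,i),\qquad j\ge1,\quad1\le i\le\lfloor2jm\rfloor-\lfloor2(j-1)m\rfloor .$$

List them lexicographically and color them alternately $0$ and $1$. Up to level $j$, the number of positions of each color is within $1$ of $jm$.

Let $D_c^J\subset[0,1]^h$ be the set of sums $\sum\epsilon_{ji}2^{-j}e_i$, with $\epsilon_{ji}\in\{0,1\}$, over the positions of color $c$ and level at most $J$. Let $\kappa$ be the law of the infinite sum of color $0$ with independent fair digits. Its support contains $0$.

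Fixing the digits up to level $j\le J$ splits $D_c^J$ into groups of $\asymp2^{(J-j)m}$ points. These groups lie in distinct dyadic cubes of side $2^{-j}$. Consequently:

- a ball of radius $s\ge2^{-J}$ contains $\lesssim(2^Js)^m$ points of $D_c^J$;
- a ball of radius $s\le1$ centered in $D_c^J$ contains $\gtrsim(2^Js)^m$ of them.

In the same way, $\kappa(\mathbb B(x,s))\lesssim s^m$ for all $x$ and $s$. The reverse bound holds for $x\in\operatorname{supp}\kappa$ and $s\le1$.

**Blocks, sheets and clusters.** For integers $I,J\ge0$, put

$$t=2^{-I},\qquad\lambda=2^J,\qquad r=t/\lambda,\qquad\rho=r/(8h),\qquad h'=\min(h,d).$$

We identify $\mathbb R^\ell$ with the span of the first $\ell$ coordinates of $\mathbb R^p$. Each $b\in D_0^I$ indexes a *block* with center $z_b=30h\,b$. Independently for each block, make the following independent choices.

1. Choose $i_b$ uniformly in $\{1,\dots,h'+1\}$. Let $\iota_b:\mathbb R^h\to\mathbb R^{h+1}$ insert a zero at position $i_b$.
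2. Choose $W_b$ uniformly in the shell $\{w\in\mathbb R^{d+1}:4ht\le\|w\|\le9ht\}$. The *sites* of colors $0$ and $1$ are, respectively,
$$z_b+t\,\iota_b(a)\quad(a\in D_0^J),\qquad z_b+W_b-t\,\iota_b(a')\quad(a'\in D_1^J).$$
3. Add to each site an independent vector, uniform in the ball of radius $\rho$ in $\mathbb R^{d+1}$. The result is the *anchor* of that site.

The *cluster* at an anchor $x$ is the law of $x+\rho Z/h$, where $Z\sim\kappa$. Let $\mu$ be the uniform mixture of all clusters. The clusters of one color in one block form a *sheet*.

A cluster lies within $2\rho$ of its site and has weight $\asymp r^m$. A block lies within $11ht$ of its center and has weight $\asymp t^m$. The two sheets of a block are at distance at least $t$, and distinct blocks are at distance at least $8ht$.

**Regularity.** Every realization of $\mu$ satisfies (6) with a constant $\gamma_0$. To check this, let $x\in\mathcal X$.

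- *For $s\le r$*, the ball $\mathbb B(x,s)$ meets $O(1)$ clusters. Each contributes $\lesssim r^m(s/r)^m$, and a cluster containing $x$ contributes that order.
- *For $r\le s\le t$*, the ball meets only clusters of its own block whose sites are within $2s$ of $x$. It contains every cluster whose site is within $s/2$ of the site of $x$. Both counts are $\asymp(s/r)^m$.
- *For $t\le s\le1$*, the ball meets $\lesssim(s/t)^m$ blocks. If $s\ge44ht$, it contains every block whose center is within $s/2$ of the center of the block of $x$, and there are $\gtrsim(s/t)^m$ of these. If $s<44ht$, the lower bound at radius $t$ suffices.

Set $f=0$ on sheets of color $0$ and $f=t^\alpha$ on sheets of color $1$. Use standard Gaussian noise. The resulting law belongs to $\mathcal P$.

### B.2 Ambiguous blocks

Fix $A$, and choose a unit vector $\theta\in\mathbb R^{d+1}$ with $A\theta=0$. We look for two clusters of opposite colors whose projections can be exchanged.

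Let $E_b=\iota_b(\mathbb R^{h'})\subset\mathbb R^{d+1}$. Over the $h'+1$ choices of $i_b$, the squared distances from $\theta$ to $E_b$ sum to at least $1$. So, with probability at least $1/(h+1)$,

$$\operatorname{dist}(\theta,E_b)\ge(h+1)^{-1/2}.\tag{10}$$

Consider the pairs $(a,a')\in D_0^J\times D_1^J$ with $a,a'\in\mathbb R^{h'}$. If $d\ge h$, there are $2^{\lfloor2Jm\rfloor}$ of them. If $d<h$, every position $(j,i)$ with $i\le d$ is present, and there are $\lambda^d$. In both cases there are at least $\lambda^{\min(d,2m)}/2$ pairs. Their sums $a+a'$ are distinct points of $\lambda^{-1}\mathbb Z^{h'}\cap[0,1]^{h'}$.

For these pairs and $\ell=0,\dots,\lambda-1$, define the *targets*

$$t\,\iota_b(a+a')+(6ht+\ell r)\theta .$$

Their norms lie in $[5ht,8ht]$. Under (10), their pairwise distances are at least $r/\sqrt{h+1}>\rho$. The balls of radius $\rho/2$ around them in $\mathbb R^{d+1}$ are therefore disjoint and contained in the shell. Given (10), the offset $W_b$ falls in one of these balls with probability at least

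$$\tfrac12\lambda^{\min(d,2m)+1}\Big(\frac{\rho}{18ht}\Big)^{d+1}=\tfrac12(144h^2)^{-(d+1)}\lambda^{-(d-2m)_+}.$$

When this happens, the target identifies sites $s_0,s_1$ of colors $0,1$ such that

$$s_1-s_0=u\theta+e,\qquad u\in\mathbb R,\quad e\in\mathbb R^{d+1},\quad\|e\|\le\rho/2 .$$

Let $U_0,U_1$ be the perturbations of these sites, and put $V_0=U_0$ and $V_1=e+U_1$. The two anchors project to $A(s_0+V_0)$ and $A(s_0+V_1)$.

Call the block *ambiguous* if, in addition, both $V_0$ and $V_1$ lie in

$$\Omega=\mathbb B(0,\rho)\cap\mathbb B(e,\rho)\subset\mathbb R^{d+1}.$$

Since $\Omega\supset\mathbb B(0,\rho/2)$, this last requirement has probability at least $4^{-(d+1)}$. Thus the blocks are independently ambiguous, each with probability at least $c_1^d\lambda^{-(d-2m)_+}$.

Let $M=\lceil\exp(10d)\rceil$. There are at least $t^{-m}/2$ blocks. Hence there is $C_1\ge1$ such that the condition

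$$t^{-m}\lambda^{-(d-2m)_+}\ge C_1^d\tag{11}$$

makes the expected number of ambiguous blocks at least $2M$. By Fact 4, there are then at least $M$ of them, except with probability $\exp(-M/4)$.

In an ambiguous block, $V_0$ and $V_1$ are conditionally independent and uniform on $\Omega$. Reveal the entire construction, except that in the first $M$ ambiguous blocks we reveal only the unordered pair $\{V_0,V_1\}$. In each of these blocks, let $V$ be the lexicographically smaller member of the pair, and let $\zeta\in\{0,1\}$ be its subscript. Given the revealed information, these $M$ bits are independent and fair.

The point $A(s_0+V)$ is known. It is the image of an anchor at which $f=t^\alpha\zeta$. A procedure with $\mathrm{Err}<t^\alpha/2$ therefore recovers all $M$ bits.

Flipping one bit leaves the law of $AX$ unchanged. It only exchanges the response means of two mixture components, each of weight $\asymp r^m$. By convexity, the Kullback–Leibler divergence between the two laws of the compressed sample is at most $C_2nr^mt^{2\alpha}$. Suppose that

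$$C_2\,n\,t^{2\alpha+m}\lambda^{-m}\le d.\tag{12}$$

Under (11) and (12), Fact 5 gives

$$\mathbb P(\mathrm{Err}<t^\alpha/2)\le\exp(-M/4)+\frac{d+\log2}{10d}<\frac14 .\tag{13}$$

### B.3 Proof of Theorem 2

If $d\le2m$, choose $t$ to be a small constant satisfying (11). Then choose $\lambda$ large enough for (12). The claim follows from (13).

Now let $d>2m$. Put $c_2=C_1^{-D}$, where $D$ is the supremum of $d/(d-2m)$ over integers $d>2m$. Then (11) holds whenever $\lambda\le c_2t^{-m/(d-2m)}$. For a small constant $c_3\le c_2$, let $t$ be the largest power of two with

$$t\le c_3\big(\min(d,\log n)/n\big)^{1/(2\alpha+m_d)}.$$

Thus $t^\alpha\asymp\psi_{n,d}$ and $nt^{2\alpha+m_d}\le c_3^m\min(d,\log n)$.

**Case I: $c_2t^{-m/(d-2m)}\ge1$.** Let $\lambda$ be the largest power of two not exceeding this number. Then (11) holds, and

$$nt^{2\alpha+m}\lambda^{-m}\le(2/c_2)^mnt^{2\alpha+m_d}\le(2c_3/c_2)^md .$$

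For small $c_3$ this gives (12), and hence (13).

**Case II: $c_2t^{-m/(d-2m)}<1$.** In this case

$$nt^{2\alpha+m}=nt^{2\alpha+m_d}\,t^{-m^2/(d-2m)}\le(c_3/c_2)^m\log n.$$

We use the classical uniform-norm argument of Stone (1982). Fix one realization of $\mu$ with $\lambda=1$. On the sheet of color $1$ in block $b$, set $f=t^\alpha\zeta_b$, where the $\zeta_b$ are independent fair bits. Set $f=0$ elsewhere. These laws belong to $\mathcal P$, and $\mathrm{Err}<t^\alpha/2$ again recovers all bits.

There are $M'\ge t^{-m}/2$ bits. Since $t^{2\alpha+m}\le(\log n)/n$, we have $\log M'\ge c_4\log n$ for large $n$, where $c_4$ does not depend on $c_3$. Flipping one bit costs a divergence of at most $nt^{2\alpha+m}$. For small $c_3$, this is at most $(\log M')/10$. Fact 5 then bounds the recovery probability by $1/4$ for large $n$. ∎

### B.4 The entropy integral can be large

For $p>h$, use the construction with $d=p-1$ and $\lambda=1$. The normalized differences between the two anchors of each block are independent and uniform on the unit sphere of $\mathbb R^p$. For small enough $t$, they form a $1/10$-net of the sphere with positive probability. Such a net contains $\exp(cp)$ points at mutual distance at least $1/4$. Hence some law in $\mathcal P$ has $\mathcal I^2(T)\gtrsim p$.

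## C Useful Facts

Facts 1–4 are standard; see Vershynin (2018, Chapters 2, 5 and 8). Their constants are absolute.

**Fact 1 (Dudley's inequality).** Let $(Z_z)_{z\in S}$ be a separable process with $\mathbb E\exp(s(Z_z-Z_{z'}))\le\exp(s^2\|z-z'\|^2/2)$ for all real $s$. Let $\mathcal D=\int_0^\infty\sqrt{\log\mathcal N(S,s)}\,ds$, where $\mathcal N$ is the covering number. Then $\sup_{z,z'}|Z_z-Z_{z'}|$ has expectation at most $C\mathcal D$. It exceeds $C(\mathcal D+u\operatorname{diam}S)$ with probability at most $2e^{-u^2}$.

**Fact 2 (Gaussian matrices).** Let $A$ be as in Stage I, and let $S$ be a subset of the unit ball. The Chevet–Gordon inequality and Gaussian concentration give

$$\mathbb P\Big(\sup_{z\in S}\|Az\|>1+w(S)/\sqrt d+s\Big)\le e^{-ds^2/2}.$$

For a unit vector $\theta$ and $\eta>0$, the chi-squared Chernoff bound gives $\mathbb P(\|A\theta\|\le\eta)\le(\sqrt e\,\eta)^d\le(2\eta)^d$.

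**Fact 3 (VC covering bound).** Suppose that a family of subsets of a set of at most $\bar n$ elements has VC dimension at most $D$. Its indicator vectors have Euclidean covering number at most $(2\sqrt{\bar n}/s)^{CD}$ at each radius $0<s<\sqrt{\bar n}$.

**Fact 4 (Chernoff bounds).** If $S$ is binomial with mean $\nu$, then $\mathbb P(S<\nu/2)\le e^{-\nu/8}$. For every $\bar\nu\ge\nu$, we have $\mathbb P(S>2\bar\nu)\le e^{-\bar\nu/3}$.

**Fact 5 (Fano's inequality for bits).** Let $\zeta$ be uniform on $\{0,1\}^M$, with $M\ge2$, and let the data have law $P_\zeta$. Suppose that $\mathrm{KL}(P_\zeta\|P_{\zeta'})\le D$ whenever $\zeta$ and $\zeta'$ differ in one bit. Then any estimator recovers $\zeta$ with probability at most $(D+\log2)/\log M$.

*Proof.* Flip a uniformly chosen coordinate $i$ of $\zeta$, and reveal the resulting vector $\zeta'$. Given $\zeta'$, the index $i$ is uniform, and its mutual information with the data is at most $D$. Recovering $\zeta$ identifies $i$, so Fano's inequality gives the bound. ∎
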